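\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4}
\usepackage{array}

\begin{document}
\title{Optimal Fluctuations of Entropy Production under Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized second law of Sagawa and Ueda bounds the mean entropy production of a feedback-controlled system by the information gained in measurements. We determine the corresponding limits on its fluctuations. Their fluctuation theorem is first extended to a one-parameter family of equalities for classical non-Markovian systems with several heat baths. We then fix a measuring apparatus, with finite memory and an integrable upper bound on its outcome densities, and optimize over all systems and all causal feedback. To exponential order in the number of measurements, we characterize the attainable failure probabilities by a Hamilton-Jacobi equation and obtain the optimal exponents of both tails. One engine is optimal for all work targets at once if and only if the Gallager function of the apparatus is concave. For a finite-time white-noise measurement of a bounded observable, we find a Jarzynski-type inequality which, in the limit of continuous measurement, is the only restriction on a compactly supported distribution of entropy production.
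\end{abstract}

\maketitle

\section{Introduction}

A controller that observes a small system can turn thermal fluctuations into work. This idea goes back to Maxwell and Szilard~\cite{Szilard}, and has been put into practice with colloidal particles and single electrons~\cite{Toyabe,Koski}. Building on Refs.~\cite{SU10,HV}, Sagawa and Ueda~\cite{SU} gave it a general form, which covers non-Markovian dynamics, repeated noisy measurements, and several heat baths. Their central result is the equality $\langle e^{-\sigma-I_{\rm c}}\rangle=1$ between the entropy production $\sigma$ and the acquired information $I_{\rm c}$, together with its corollary $\langle\sigma\rangle\ge-\langle I_{\rm c}\rangle$. The theory has since developed along two lines.

The first line sharpens the information term. It includes causal networks~\cite{IS}, information flow~\cite{HE}, backward transfer entropy~\cite{Ito}, unavailable information~\cite{Ashida,Almanza}, and inferable entropy production~\cite{PS}; see Ref.~\cite{Ruiz} for a recent comparison. The resulting second laws concern the mean of $\sigma$. They do not decide which distributions of work can be produced with a given measuring apparatus.

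The second line addresses fluctuations, partly through the analogy between work extraction and gambling~\cite{Vinkler}. R\'enyi divergences give the value of a risk-sensitive bet with side information~\cite{BLP} and of the work dissipated in a process without feedback~\cite{Ducuara}. Arcos, Faist, Sagawa, and Oppenheim~\cite{Arcos} obtained the optimal probability exponents for independent rounds of a Szilard-type engine without measurement; see also Ref.~\cite{Watanabe} for quantum systems. With feedback, however, the rounds need not be independent. The system may keep a memory of its past, and both the state presented to the apparatus and the risk taken may depend on how the run has gone so far.

In this paper, we solve the fluctuation problem in the setting of Ref.~\cite{SU}. We extend the generalized fluctuation theorem to a family of equalities, each of which yields a second law. We then consider an apparatus with finite memory whose outcome densities have an integrable upper bound. For such an apparatus each of these second laws is sharp. Our main result states that, to exponential order in the number of measurements, the family determines exactly which failure probabilities can be attained simultaneously, through a Hamilton-Jacobi equation. The optimum is taken over all systems and all feedback protocols and is reached by Szilard-type engines, so that no further refinement of the information term can improve it.

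The remaining sections proceed in the following order.

Section~II recalls the framework and the equalities of Ref.~\cite{SU}.

Section~III specifies the apparatus and its information measures.

Section~IV reduces feedback processes to a standard form, and shows how finite processes of that form are realized.

Section~V contains the main results: the family of equalities, the Hamilton-Jacobi equation, the optimal exponents, and the criterion for the existence of an engine that is optimal for all targets.

Section~VI treats the Szilard engine with errors, an apparatus for which no such engine exists, and the continuous Gaussian measurement, which is solved at finite time.

Section~VII summarizes the results and their limitations. Two auxiliary statements are proved in Appendices A and B.

\section{Review of Thermodynamics with Feedback}

We begin with the setup of Ref.~\cite{SU}, in an abbreviated notation.

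\subsection{Dynamics}

A classical system is coupled to one or more heat baths and evolves over finitely many time steps. Its transition probabilities may depend on its entire past. Let $X$ be its trajectory. We perform $n$ measurements with the record $Y=(y_1,\dots,y_n)$, and the protocol $\Lambda(Y)$ depends at each time only on outcomes already obtained. All spaces are standard Borel, all maps are measurable, and integrals over discrete variables are sums. The joint distribution is
\begin{equation}
P[X,Y]=P_{\rm c}[Y|X]\,P[X|\Lambda(Y)].
\label{joint}
\end{equation}
Here $P[X|\Lambda]$ is the path probability for a fixed protocol, and $P_{\rm c}[Y|X]$ is the product of the probabilities of the individual outcomes given their pasts. We write $\langle\cdots\rangle$ for the average over Eq.~(\ref{joint}) and $\langle\cdots\rangle_Y$ for the average conditioned on $Y$.

\subsection{Nonequilibrium Equalities}

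The thermodynamic input is the detailed fluctuation theorem for a fixed protocol~\cite{Crooks,Jar00}. For trajectories that can occur in the forward process, it reads
\begin{equation}
P[X^\dagger|\Lambda(Y)^\dagger]=e^{-\sigma}P[X|\Lambda(Y)],
\label{dft}
\end{equation}
where the dagger denotes time reversal. We put
\begin{equation}
w:=-\sigma .
\end{equation}
For a single bath and canonical initial distributions, $k_{\rm B}Tw=W_{\rm ext}+\Delta F$, with $W_{\rm ext}$ the extracted work and $\Delta F$ the free-energy change. We therefore call $w$ the work, although the results hold for general $\sigma$. Integration of Eq.~(\ref{dft}) gives
\begin{equation}
\int dX\,P[X|\Lambda(Y)]\,e^{w}\le1\quad\text{for every }Y.
\label{ift}
\end{equation}
The inequality is strict only when some backward trajectories have no forward counterpart~\cite{Murashita}, which we allow.

With $I_{\rm c}:=\ln(P_{\rm c}[Y|X]/P[Y])$, the generalized fluctuation theorem and second law of Ref.~\cite{SU} are
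\begin{gather}
\frac{P[X^\dagger|\Lambda(Y)^\dagger]\,P[Y]}{P[X,Y]}=e^{-\sigma-I_{\rm c}},
\label{SU1}\\
\langle w\rangle\le\langle I_{\rm c}\rangle.
\label{SU2}
\end{gather}
The same paper relates the efficacy $\gamma=\langle e^{w}\rangle$ to measurements in the backward process.

\section{Measurement}

In this section we describe the apparatus, which is the only part of the experiment that will be held fixed.

\subsection{Measuring Apparatus}

In the $k$th measurement the apparatus is coupled to an observable with value $a_k$. This value may be any function of the trajectory up to that time and of the earlier outcomes, with range in a fixed set. The outcome $y_k$ has the conditional density
\begin{equation}
G(y_k|a_{k-r},\dots,a_k),
\label{app1}
\end{equation}
where $r\ge0$ is the memory of the apparatus. The values $a_{1-r},\dots,a_0$ are determined by the trajectory before the first measurement. Markovian measurements have $r=0$. We assume that there are a probability density $\nu$ and a constant $\ell>0$ such that
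\begin{equation}
G(y|\cdots)\le e^{\ell}\nu(y)
\label{app2}
\end{equation}
for all arguments. This holds for every apparatus with finitely many outcomes, including error-free ones, and for a bounded observable with Gaussian noise.

A \textit{rule} $f$ of length $n$ specifies $a_{1-r},\dots,a_n$, with each $a_k$ a function of $y_1,\dots,y_{k-1}$. It defines a probability density of records,
\begin{equation}
G_f[Y]:=\prod_{k=1}^nG(y_k|a_{k-r},\dots,a_k).
\end{equation}

\subsection{R\'enyi Information and Capacity}

Throughout the paper, the parameters $s\le1$ and $\alpha\in(0,\infty]$ are related by $\alpha=1/(1-s)$. The R\'enyi divergence
\begin{equation}
D_\alpha(P\|Q):=\frac1{\alpha-1}\ln\int_{P>0}P^\alpha Q^{1-\alpha}
\end{equation}
is nonnegative, and is defined by limits at $\alpha=1,\infty$. For any feedback process and $s<1$, $s\ne0$, we set
\begin{align}
Z_s[Y]&:=\int dX\,P[X|\Lambda(Y)]\,P_{\rm c}[Y|X]^\alpha,\\
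\mathcal I(s)&:=\frac1s\ln\int dY\,Z_s[Y]^{1-s}.
\label{Is}
\end{align}
This is a causal form of Sibson's information~\cite{Sibson}. For finitely many trajectories and outcomes, differentiation shows that $\mathcal I(s)\to\langle I_{\rm c}\rangle$ as $s\to0$.

Let $\mathcal C_n(s)$ be the supremum of Eq.~(\ref{Is}) with $Z_s=\sum_fp(f)G_f^\alpha$ over all distributions $p$ on finitely many rules of length $n$. At $s=0,1$ we use the limits of Eq.~(\ref{Is}). Thus $\mathcal C_n(s)$ is the R\'enyi capacity of order $\alpha$ of the family $\{G_f\}$.

We use the following theorem, valid for any family of probability measures~\cite{Nak1}. The capacity satisfies
\begin{equation}
\mathcal C_n(s)=\inf_q\sup_fD_\alpha(G_f\|q),
\label{center}
\end{equation}
and if it is finite, the infimum is attained by a probability measure $q$, called the center. Moreover, the capacity is nondecreasing in $\alpha$, and is continuous up to any order at which it is finite.

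By condition (\ref{app2}), the choice $q=\nu^{\otimes n}$ gives $\mathcal C_n(s)\le n\ell$, so that these statements apply to all $s\le1$. We may regard the center as a density, since discarding a singular part and renormalizing does not increase $D_\alpha$.

\section{Feedback Control}

We next bring all feedback processes that use a given apparatus into one form.

\subsection{Formulation}

Each transition of the system can be written as a function of the past, the control parameter, and an independent uniform random number~\cite{Kallenberg}. Let $\omega$ collect these numbers and the initial state, and let $p$ be its distribution. For fixed $Y$, the trajectory is a function of $\omega$ with distribution $P[X|\Lambda(Y)]$. By causality, $a_k$ depends only on $\omega$ and $y_1,\dots,y_{k-1}$, so that $\omega$ determines a rule $f_\omega$. The pair $(\omega,Y)$ has the distribution $p(d\omega)G_{f_\omega}[Y]dY$, and inequality (\ref{ift}) becomes
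\begin{equation}
\int p(d\omega)\,e^{w(\omega,Y)}\le1\quad\text{for every }Y.
\label{engine}
\end{equation}
We call any triple $(p,f,w)$ that satisfies (\ref{engine}) an \textit{engine} of length $n$, and call it finite if $\omega$ takes finitely many values. The value $w=-\infty$ is permitted. It has probability zero in all engines that we finally use to attain our bounds.

\subsection{Realization of Engines}

Conversely, a finite engine is realized by a Szilard-type machine. Take a system with states $\omega$ and energies $-k_{\rm B}T\ln p(\omega)$. Equilibrate it, detach it from the bath, and perform the measurements according to $f_\omega$. Then switch the energies suddenly to $-k_{\rm B}T\ln[p(\omega)e^{w(\omega,Y)}]$, where an infinite energy is a hard wall. This extracts the work $k_{\rm B}Tw$. If inequality (\ref{engine}) is strict, also lower one extra, unoccupied level until the partition function equals one. Then $\Delta F=0$ and $\sigma=-w$, and a quasi-static isothermal return to the original energies closes the cycle without further work.

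One may avoid the extra level by normalizing $e^w$, which only increases $w$. The dependence of $a_k$ on earlier outcomes may be implemented by a pointer that belongs to the system and is displaced reversibly by the protocol. The measurement error then depends on the state of the system alone, as assumed in Ref.~\cite{SU}.

\subsection{Operations on Engines}

Condition (\ref{engine}) is preserved if we lower $w$, append measurements whose outcomes are ignored, or select one of several engines at random. We need two more operations.

\textit{Hedging.} We replace $e^w$ by $(1+e^w)/2$. The new work is at least $\max(w,0)-\ln2$.

\textit{Series connection.} We run engines of lengths $n$ and $n'$ one after the other, with independent $\omega$ and $\omega'$. In between, we load the initial values $a_{1-r},\dots,a_0$ of the second engine by $r$ ignored measurements. The result has length $n+n'+r$, and its work is the sum of two independent variables.

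The main symbols are collected in Table~I.

\begin{table}[htbp]
\begin{tabular}{|c|m{6.0cm}|}
\hline
$w$ & Negative entropy production (work).\\ \hline
$r,\ \ell$ & Memory and bound of the apparatus.\\ \hline
$G_f[Y]$ & Density of the record under rule $f$.\\ \hline
$\mathcal I(s)$ & R\'enyi information of a process.\\ \hline
$\mathcal C_n(s)$ & Capacity of $n$ measurements.\\ \hline
$C(s)$ & Capacity per measurement, Eq.~(\ref{rate}).\\ \hline
$E(\rho)$ & Gallager function, Eq.~(\ref{E}).\\ \hline
$J(R)$ & Optimal exponent at rate $R$, Eq.~(\ref{J}).\\ \hline
\end{tabular}
\caption{Notation.}
\end{table}

\section{Nonequilibrium Equalities and Optimal Fluctuations}

We now turn to the main results. Section V~A applies to every process of Sec.~II. From Sec.~V~B on, the apparatus satisfies (\ref{app1}) and (\ref{app2}).

\subsection{Fluctuation Theorem with R\'enyi Information}

Let $s<1$, $s\neq0$, and suppose that $\mathcal I(s)$ is finite. With the probability density $q_s:=Z_s^{1-s}e^{-s\mathcal I(s)}$, we define the normalized distributions
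\begin{align}
P_s&:=q_s[Y]\,P[X|\Lambda(Y)]\,P_{\rm c}[Y|X]^\alpha/Z_s[Y],\\
P_s^\dagger&:=q_s[Y]\,P[X^\dagger|\Lambda(Y)^\dagger],
\end{align}
and put $I_s:=\ln(P_{\rm c}[Y|X]^\alpha/Z_s[Y])$. Then
\begin{gather}
P_s^\dagger/P_s=e^{-\sigma-I_s},
\label{ft1}\\
\frac1s\ln\langle e^{-s\sigma}\rangle=\mathcal I(s)-D_{1-s}(P_s\|P_s^\dagger)\le\mathcal I(s).
\label{ft2}
\end{gather}
At $s=0$, Eq.~(\ref{ft1}) is Eq.~(\ref{SU1}), and the bound in (\ref{ft2}) corresponds to (\ref{SU2}). At the endpoint $s=1$, the left-hand side of (\ref{ft2}) is $\ln\gamma$. The two kinds of equalities in Ref.~\cite{SU} thus concern two points of one family. Negative values of $s$ probe the events in which the engine performs badly.

To prove these relations, we note that Eq.~(\ref{ft1}) is immediate from Eq.~(\ref{dft}). Since $\alpha(1-s)=1$, we also have $P_se^{-sI_s}=P[X,Y]e^{-s\mathcal I(s)}$. Hence
\begin{equation}
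\int dXdY\,P_s\,(P_s^\dagger/P_s)^s=e^{-s\mathcal I(s)}\langle e^{-s\sigma}\rangle,
\end{equation}
which is Eq.~(\ref{ft2}).

We note that this algebra is the one used by Bleuler, Lapidoth, and Pfister~\cite{BLP} for a single bet with side information. It also applies to sharper information terms. If $\langle e^{w-\tilde I}\rangle_Y\le1$, as for the terms of Refs.~\cite{Ashida,PS}, then H\"older's inequality (reversed for $s<0$) gives
\begin{equation}
\frac1s\ln\langle e^{sw}\rangle\le\frac1s\ln\bigl\langle\langle e^{s\alpha\tilde I}\rangle_Y^{1-s}\bigr\rangle .
\end{equation}

\subsection{Second Laws for a Given Apparatus}

For every $n$ and $s\le1$,
\begin{equation}
\sup_{\rm engines}\frac1s\ln\langle e^{sw}\rangle=\mathcal C_n(s),
\label{second}
\end{equation}
where the quantity maximized at $s=0$ is $\langle w\rangle$. Finite engines suffice in the supremum. Moreover, $C(s):=\lim_n\mathcal C_n(s)/n$ exists, and
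\begin{equation}
nC(s)\le\mathcal C_n(s)\le(n+r)C(s).
\label{rate}
\end{equation}
For Markovian measurements, $C=\mathcal C_1$ is thus computed from a single measurement.

We first prove Eq.~(\ref{second}) for $s\ne0,1$. For any engine, $Z_s=\int p(d\omega)G_{f_\omega}^\alpha$, and the derivation of (\ref{ft2}) applies with $\omega$ in place of $X$ and the subnormalized measure $p\,e^w$ in place of the backward probability. Let $q$ be the center. H\"older's inequality (reversed for $s<0$), applied to $Z_s^{1-s}=(Z_sq^{1-\alpha})^{1-s}q^s$ on the support of $q$, gives
\begin{equation}
\mathcal I(s)\le\frac1{\alpha-1}\ln\int dY\,Z_s\,q^{1-\alpha}\le\mathcal C_n(s).
\end{equation}
In the other direction, for a distribution $p$ on finitely many rules, the engine
\begin{equation}
e^{w(f,Y)}=G_f[Y]^\alpha/Z_s[Y]
\label{bet}
\end{equation}
(with $w=0$ where $Z_s=0$) has $\langle e^{sw}\rangle=e^{s\mathcal I(s)}$. This proves Eq.~(\ref{second}). The cases $s=0,1$ follow from the continuity of $\mathcal C_n$, because $s^{-1}\ln\langle e^{sw}\rangle$ is nondecreasing in $s$ and left-continuous at $s=1$.

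We next prove (\ref{rate}), again for $s\ne0,1$ and then by continuity. Once its first $n$ outcomes are fixed, a rule of length $n+n'$ is a rule of length $n'$. We insert the product of the two centers into Eq.~(\ref{center}) and integrate over the later outcomes first, which gives $\mathcal C_{n+n'}\le\mathcal C_n+\mathcal C_{n'}$. Hence $\mathcal C_n/n$ converges to its infimum. Series connection gives $N\mathcal C_n\le\mathcal C_{N(n+r)-r}$, and $N\to\infty$ yields the upper bound in (\ref{rate}).

Since $0\le\mathcal C_n/n-C\le r\ell/n$, the function $C$ is continuous and nondecreasing, with values in $[0,\ell]$. We define
\begin{align}
E(\rho)&:=\rho\,C(-\rho)\qquad(\rho\ge0),
\label{E}\\
J(R)&:=\sup_{s\le1}s\,[R-C(s)].
\label{J}
\end{align}
For $r=0$, $E$ is Gallager's function~\cite{Gallager} maximized over the input distribution. It is nondecreasing, because $Z_{-\rho}^{1+\rho}$ is a power mean of order $1/(1+\rho)$. Since $E(\rho)/\rho$ is nonincreasing, we obtain, for $\rho\le\rho'$,
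\begin{equation}
E(\rho)\le\rho C(0),\quad 0\le E(\rho')-E(\rho)\le\ell(\rho'-\rho).
\label{Elip}
\end{equation}

In Eq.~(\ref{J}), only $s\ge0$ matters if $R\ge C(0)$, and only $s\le0$ if $R\le C(0)$. Markov's inequality, together with (\ref{second}) and (\ref{rate}), shows that every engine obeys
\begin{equation}
P[w\ge nR]\le e^{r\ell-nJ(R)}\qquad(R\ge C(0)).
\label{strong}
\end{equation}
By the continuity of $C$, the exponent is positive for all $R>C(0)$.

\subsection{Hamilton-Jacobi Equation}

Equation (\ref{second}) treats one value of $s$ at a time. To see what a single engine can achieve, we weight its poor runs by a general nondecreasing Lipschitz function $g$ on the real line. Let $u(t,z)$ be the Lipschitz viscosity solution of
\begin{equation}
\frac{\partial u}{\partial t}=E\Bigl(\frac{\partial u}{\partial z}\Bigr),\qquad u(0,z)=g(z),
\label{HJ}
\end{equation}
where $E(\rho):=0$ for $\rho<0$. Such a solution is unique~\cite{CL}, and it is constructed in Appendix~A.

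\textit{Main result.} Let the apparatus satisfy (\ref{app1}) and (\ref{app2}), and let $g$ be nondecreasing and Lipschitz. Every sequence of engines of lengths $n=1,2,\dots$ obeys
\begin{equation}
\limsup_{n\to\infty}\,-\frac1n\ln\bigl\langle e^{-ng(w/n)}\bigr\rangle\le u(1,0).
\label{main1}
\end{equation}
There is a sequence of finite engines for which this quantity converges to $u(1,0)$ and, at the same time,
\begin{equation}
\lim_{n\to\infty}-\frac1n\ln P[w\ge nR]=J(R)
\label{main2}
\end{equation}
for all $R\ge C(0)$.

In view of (\ref{strong}), Eq.~(\ref{main2}) means that optimal protection against poor runs costs nothing in the exponent of exceptionally good runs. The proof has three steps. Let $L>0$ be a Lipschitz constant of $g$. We take $n$ large and divide the measurements into $B:=\lfloor\sqrt n\rfloor$ blocks. The constants in $O(\cdot)$ depend only on $L$, $\ell$, and $r$.

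\textit{Step 1: Two recursions.} Let $\rho$ range over the grid $\{0,L/B,\dots,L\}$ and $v$ over the interval $|v|\le2\ell/B$. We define
\begin{align}
T_+\varphi(z)&:=\min_\rho\max_v\Bigl[\varphi(z+v)-\rho v+\frac{E(\rho)}B\Bigr],
\label{Tp}\\
T_-\varphi(z)&:=\max_\rho\min_v\Bigl[\varphi(z+v)-\rho v+\frac{E(\rho)}B\Bigr].
\label{Tm}
\end{align}
Appendix~A shows that all iterates of $g$ are nondecreasing and $L$-Lipschitz, and that
\begin{equation}
\lim_{B\to\infty}T_\pm^Bg(0)=u(1,0).
\label{conv}
\end{equation}
Ties in the optimization over $\rho$ are broken by taking the smallest value.

\textit{Step 2: Bound for an arbitrary engine.} The idea is to run the given engine with a fictitious apparatus, which makes it perform badly at the least cost in probability. Put $m:=\lceil n/B\rceil$, and append ignored measurements so that there are $B$ blocks of length $m$. Let $Y^j$ be the record of block $j$. The rule $f_j$ of this block is determined by $\omega$ and the earlier records, and $G_{f_\omega}[Y]=\prod_jG_{f_j}[Y^j]$.

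For each $\rho$ on the grid, let $\alpha=1/(1+\rho)$, and let $\mu_\rho$ be the arithmetic mean of $\nu^{\otimes m}$ and the center for $\mathcal C_m(-\rho)$. For a rule $f$ of length $m$, we then have $G_f/\mu_\rho\le2e^{m\ell}$ and
\begin{equation}
D:=D_\alpha(G_f\|\mu_\rho)\le\mathcal C_m(-\rho)+\ln2 .
\end{equation}
The fictitious apparatus has the probability density
\begin{equation}
V_{\rho,f}:=G_f^\alpha\,\mu_\rho^{1-\alpha}\,e^{(1-\alpha)D}.
\end{equation}
On its support, $d:=\ln(V_{\rho,f}/G_f)$ and $i:=\ln(V_{\rho,f}/\mu_\rho)$ satisfy
\begin{gather}
d+\rho i=\rho D\le nE(\rho)/B+O(1),
\label{di}\\
i=\alpha\ln\frac{G_f}{\mu_\rho}+(1-\alpha)D\le m\ell+\ln2,
\label{iup}
\end{gather}
where we used (\ref{rate}) and $\mathcal C_m\le m\ell$.

Put $\varphi_j:=T_+^{B-j}g$ and $z_0:=0$. We define a distribution $\tilde P$ of $(\omega,Y)$ recursively. First draw $\omega$ from $p$. In block $j$, let $\rho_j$ be the minimizer in $T_+\varphi_j(z_{j-1})$, draw $Y^j$ from $V_{\rho_j,f_j}$, and set $z_j:=z_{j-1}+i_j/n$. Here $i_j$ and $d_j$ denote the values of $i$ and $d$ in that block. On the support of $\tilde P$, its density with respect to the true distribution is $\exp(\sum_jd_j)$.

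The prices $\rho_j$ depend on $\omega$, but $\prod_j\mu_{\rho_j}[Y^j]$ is at most $\prod_j\sum_\rho\mu_\rho[Y^j]$, which depends on $Y$ alone. Inequality (\ref{engine}) therefore gives
\begin{equation}
\begin{split}
\langle e^{w-nz_B}\rangle_{\tilde P}
&\le\int dY\prod_j\sum_\rho\mu_\rho[Y^j]\int p(d\omega)\,e^w\\
&\le(B+1)^B .
\end{split}
\end{equation}
Also $\langle e^{-i_j}\rangle_{\tilde P}\le1$ for each $j$. By Markov's inequality, the event
\begin{equation}
\begin{gathered}
w\le nz_B+B\ln(B+1)+\ln4,\\
i_j\ge-\ln(4B)\quad(j=1,\dots,B)
\end{gathered}
\label{event}
\end{equation}
has $\tilde P$-probability at least $1/2$.

On this event, (\ref{iup}) implies $|i_j|/n\le2\ell/B$, so that $v=i_j/n$ is admissible in Eq.~(\ref{Tp}):
\begin{equation}
n\varphi_j(z_j)-\rho_ji_j+nE(\rho_j)/B\le n\varphi_{j-1}(z_{j-1}).
\end{equation}
With (\ref{di}), this yields $n\varphi_j(z_j)+d_j\le n\varphi_{j-1}(z_{j-1})+O(1)$. We sum over $j$ and use the first line of (\ref{event}) to find
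\begin{equation}
ng(w/n)+\sum_jd_j\le nT_+^Bg(0)+O(B\ln B).
\end{equation}
Restricting the true average to the event (\ref{event}) and changing the measure to $\tilde P$, we obtain
\begin{equation}
\bigl\langle e^{-ng(w/n)}\bigr\rangle\ge\tfrac12e^{-nT_+^Bg(0)-O(B\ln B)}.
\end{equation}
By Eq.~(\ref{conv}), this proves (\ref{main1}).

\textit{Step 3: Construction of an optimal engine.} Now put $m:=\lfloor n/B\rfloor-r$. We use $B+2$ finite engines of length $m$ as components.

For each $\rho>0$ on the grid, (\ref{second}) and (\ref{rate}) provide an engine with $\langle e^{-\rho w}\rangle\le e^{L-mE(\rho)}$. We replace its work by $\min(w,m\ell)$ and then hedge. The new value of $e^{-\rho w}$ is at most $2^\rho(e^{-\rho w}+e^{-\rho m\ell})$ in terms of the old work. Since $E(\rho)\le\rho\ell$, the resulting \textit{cautious} component satisfies
\begin{equation}
-\ln2\le w\le m\ell,\quad\langle e^{-\rho w}\rangle\le\kappa\,e^{-nE(\rho)/B},
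\label{cautious}
\end{equation}
with $1\le\kappa=O(1)$. For $\rho=0$ we take $w=0$.

The last component is \textit{bold}. It is constructed in Appendix~B, does not depend on $g$, has $w\ge-\ln2$, and satisfies
\begin{equation}
\liminf_{m\to\infty}\frac1m\ln P[w\ge mR_m]\ge-J(R)
\label{bold}
\end{equation}
whenever $0\le R_m\to R$.

We connect $B$ blocks in series and supply each block with independent copies of all components. One component is measured in each block. Let $w_j$ be its work, and put $z_j:=(w_1+\dots+w_j)/n$ and $\varphi_j:=T_-^{B-j}g$. We use the bold component until a block first \textit{fails}, in the sense that $w_j<nC(0)/B$. In every later block $j$, we use the cautious component whose $\rho=\rho_j$ is the maximizer in $T_-\varphi_j(z_{j-1})$. These choices depend only on $\omega$ and earlier outcomes. They define a rule $f_\omega$, and the controller need not know them. The total work is defined as
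\begin{equation}
w:=\sum_jw_j-B\ln(B+2).
\label{total}
\end{equation}
For fixed $Y$, $\exp(\sum_jw_j)$ is at most the sum of the corresponding products over all $(B+2)^B$ sequences of components. Each product has $p$-average at most one, so that (\ref{engine}) holds.

We now follow the quantity $U_j:=n\varphi_j(z_j)$. The choice $v=C(0)/B$ in Eq.~(\ref{Tm}), together with (\ref{Elip}), gives
\begin{equation}
\varphi_{j-1}(z)\le\varphi_j(z+C(0)/B).
\end{equation}
A bold block that does not fail therefore has $U_j\ge U_{j-1}$. The failing bold block, of which there is at most one, has $U_j\ge U_{j-1}-b$, where $b:=L(n\ell/B+\ln2)$. In a cautious block, $v=w_j/n$ is admissible, and hence
\begin{equation}
U_j\ge U_{j-1}+\rho_jw_j-nE(\rho_j)/B.
\end{equation}
Let $U_j'=U_j$ before the failure, and $U_j'=U_j+b$ from the failing block on. By (\ref{cautious}), the average of $e^{-U_j'}$ conditioned on the earlier blocks is in all cases at most $\kappa e^{-U_{j-1}'}$. Thus $\langle e^{-U_B}\rangle\le e^b\kappa^Be^{-U_0}$, and Eq.~(\ref{total}) gives
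\begin{equation}
\bigl\langle e^{-ng(w/n)}\bigr\rangle\le e^{-nT_-^Bg(0)+O(B\ln B)}.
\end{equation}
By Eq.~(\ref{conv}) and Step 2, this engine attains $u(1,0)$.

Finally, let $R\ge C(0)$. If each bold block yields at least $nR/B+\ln(B+2)$, no block fails and $w\ge nR$. Therefore
\begin{equation}
P[w\ge nR]\ge P\Bigl[w_{\rm bold}\ge\frac{nR}B+\ln(B+2)\Bigr]^B .
\label{lucky}
\end{equation}
Inequalities (\ref{bold}) and (\ref{strong}) now give Eq.~(\ref{main2}), which completes the proof.

We note that the tilted densities in Step 2 come from Augustin's approach to the sphere-packing bound for codes with feedback~\cite{Augustin,Nak2}. Zong~\cite{Zong} proves that bound by choosing the tilt block by block from a convex potential and mixing the reference distribution over a grid. Step 3 is in the spirit of approachability in repeated games~\cite{Blackwell}. The new point here is that the bound and the construction meet in one equation for every $g$.

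\subsection{Optimal Exponents and Ideal Engines}

We draw four consequences. We shall use Hopf's formula~\cite{BE}, which holds for any continuous Hamiltonian and convex or concave Lipschitz initial data. If $g(z)=\max_{0\le\rho\le L}[\rho z-K(\rho)]$ with $K$ continuous and convex, it states that
\begin{equation}
u(1,0)=\max_{0\le\rho\le L}[E(\rho)-K(\rho)].
\label{Hopf}
\end{equation}
The same holds for continuous concave $K$ when both maxima are replaced by minima.

\textit{Attainable failure probabilities.} Let $h$ be bounded, Lipschitz, nonincreasing, and zero for large arguments. A sequence of engines with
\begin{equation}
P[w\le nR]\le e^{-nh(R)+o(n)}\quad\text{for every }R
\label{profile}
\end{equation}
exists if and only if $u(1,0)\ge0$ for $g=-h$.

Indeed, by the main result, $u(1,0)\ge0$ is equivalent to the existence of engines with $\langle e^{nh(w/n)}\rangle\le e^{o(n)}$. This bound implies (\ref{profile}) by Markov's inequality. Conversely, for $c=\delta,2\delta,\dots$, each nonempty set $\{h\ge c\}$ is a half-line $(-\infty,R_c]$ with $h(R_c)=c$. Summing over these finitely many levels, we obtain $\langle e^{nh(w/n)}\rangle\le e^{n\delta+o(n)}$ from (\ref{profile}), for every $\delta>0$.

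\textit{Optimal exponents.} Write $C(-\infty):=\inf_sC(s)$. With the optimization taken over all engines of length $n$, we have
\begin{align}
\lim_{n\to\infty}-\frac1n\ln\sup P[w\ge nR]&=J(R),
\label{exp1}\\
\lim_{n\to\infty}-\frac1n\ln\inf P[w\le nR]&=J(R),
\label{exp2}
\end{align}
for $R\ge C(0)$ and for $C(-\infty)<R\le C(0)$, respectively. Equation (\ref{exp2}) limits the reliability of every engine, even at rates that the second law (\ref{SU2}) allows.

Equation (\ref{exp1}) follows from (\ref{strong}) and (\ref{main2}). For Eq.~(\ref{exp2}), Markov's inequality with (\ref{second}) and (\ref{rate}) gives $\inf P[w\le nR]\le e^{-nJ(R)}$. For the opposite bound, we note that $J$ is convex and finite above $C(-\infty)$, and hence continuous there. Take $\delta>0$ small, $L>J(R-\delta)/\delta$, and $g(z)=L\max(z-R+\delta,0)$. Formula (\ref{Hopf}) with $K(\rho)=\rho(R-\delta)$ gives $u(1,0)\le J(R-\delta)$. By (\ref{main1}), every sequence of engines satisfies
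\begin{equation}
\begin{split}
P[w\le nR]+e^{-nL\delta}&\ge\langle e^{-ng(w/n)}\rangle\\
&\ge e^{-nJ(R-\delta)-o(n)}.
\end{split}
\end{equation}
The term $e^{-nL\delta}$ is negligible, and $\delta\to0$ proves the claim.

\textit{Completeness of the second laws.} Let $K$ be continuous and concave on $[0,\infty)$. A sequence of engines with
\begin{equation}
\langle e^{\rho\sigma}\rangle\le e^{-nK(\rho)+o(n)}\quad\text{for every }\rho\ge0
\label{complete}
\end{equation}
exists if and only if $K\le E$. The sequence can be chosen to satisfy Eq.~(\ref{main2}) as well. Concavity is natural here, because $-\ln\langle e^{\rho\sigma}\rangle$ is always concave in $\rho$. In this sense, no constraint links the different second laws (\ref{second}) with $s\le0$.

Necessity follows from (\ref{second}) and (\ref{rate}). For sufficiency, take $g(z)=\min_{0\le\rho\le L}[\rho z-K(\rho)]$. Hopf's formula gives $u(1,0)\ge0$. Since $e^{-ng(w/n)}\ge e^{-\rho w+nK(\rho)}$, the engines of Step 3 satisfy (\ref{complete}) for $\rho\le L$. We then let $L$ tend to infinity sufficiently slowly with $n$. Equation (\ref{main2}) is retained, because the bound (\ref{lucky}) does not depend on $g$.

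\textit{Ideal engines.} We call a sequence of engines ideal if it satisfies Eq.~(\ref{main2}) for all $R\ge C(0)$ and
\begin{equation}
\liminf_{n\to\infty}-\frac1n\ln P[w\le nR]\ge J(R)
\label{ideal}
\end{equation}
for all $R\le C(0)$. Such an engine is optimal for all targets at once. \textit{An ideal sequence exists if and only if $E$ is concave on $[0,\infty)$.}

If $E$ is concave, we apply (\ref{complete}) with $K=E$ and use Markov's inequality. Conversely, suppose that (\ref{ideal}) holds. After hedging, the average of $e^{-\rho w}$ is at most $2^\rho\langle e^{-\rho\max(w,0)}\rangle$ in terms of the original work. We divide $[0,C(0)]$ into short intervals and apply (\ref{ideal}) at their endpoints, noting that $J(C(0))=0$. This bounds the average by $e^{-n\hat E(\rho)+o(n)}$, where
\begin{equation}
\hat E(\rho):=\inf_{0\le R\le C(0)}[J(R)+\rho R].
\end{equation}
The second laws require $\hat E\le E$, while definition (\ref{J}) gives $\hat E\ge E$. Hence $E=\hat E$, which is concave as an infimum of affine functions.

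We note that, for $r=0$, the two branches of $J$ are known in channel coding as the sphere-packing exponent~\cite{Gallager,Nak2} and the strong converse exponent~\cite{Arimoto}. For work extraction, exponents of this type were found in Ref.~\cite{Arcos} for independent rounds with a prescribed state. Equations (\ref{exp1}) and (\ref{exp2}) allow arbitrary dynamics, measurements with memory, and adaptive feedback.

\section{Examples}

We illustrate the results with three apparatuses. The first and the third are those considered in Ref.~\cite{SU}, the third with a bounded observable.

\subsection{Szilard Engine with Measurement Errors}

Let a binary observable be measured with error rate $0<\varepsilon<1/2$. We write $H_\alpha$ for the R\'enyi entropy, and identify a binary distribution with one of its probabilities. The uniform $p$ in Eq.~(\ref{Is}) and the uniform $q$ in Eq.~(\ref{center}) give the same value, so that
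\begin{equation}
C(s)=\ln2-H_\alpha(\varepsilon).
\end{equation}
Engine (\ref{bet}) moves the partition until the side indicated by the measurement occupies the fraction $(1-\varepsilon)^\alpha/[(1-\varepsilon)^\alpha+\varepsilon^\alpha]$ of the box. Direct minimization shows that
\begin{equation}
E(\rho)=\min_{0\le\delta\le1}\{D_1(\delta\|\varepsilon)+\rho[\ln2-H_1(\delta)]\}.
\end{equation}
This function is concave, and therefore an ideal engine exists. Its failure exponent is $J(R)=D_1(\delta\|\varepsilon)$ at $R=\ln2-H_1(\delta)$, for $\varepsilon\le\delta<1/2$. This agrees with the form found in Ref.~\cite{Arcos}, and Eq.~(\ref{exp2}) shows that no other system or feedback does better with this sensor.

The protocol of Ref.~\cite{SU} has $\alpha=1$ and saturates (\ref{SU2}), but it is not ideal. For $\varepsilon=0.1$, its total work is nonpositive once the fraction of errors reaches $\ln1.8/\ln9\simeq0.268$, which happens with exponent $0.11$. The optimal exponent as $R\downarrow0$ is $\ln(5/3)\simeq0.51$.

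\subsection{An Apparatus without an Ideal Engine}

Consider a Markovian apparatus with three outcomes. The value of the observable selects a cyclic shift of either $(1/2,1/2,0)$ or $\pi=(0.9,0.05,0.05)$ as the outcome distribution. The first mode is coarse but never wrong, while the second is sharp but sometimes wrong. The uniform $q$, and the uniform $p$ within the better mode, give
\begin{equation}
C(s)=\ln3-\min\{\ln2,H_\alpha(\pi)\}.
\end{equation}
We have $H_1(\pi)\simeq0.39<\ln2$, whereas $H_\alpha(\pi)\to\ln3$ as $\alpha\to0$. Hence $E(\rho)$ exceeds $\rho\ln(3/2)$ for small $\rho>0$ and equals it for all large $\rho$, which is impossible for a concave function. Each optimal exponent can be attained separately, but no engine attains all of them.

\subsection{Continuous Gaussian Measurement}

Let an observable of modulus at most $A$ be monitored for a time $\tau$ in white noise of intensity $N_0$. With $n$ time steps and rescaled outcomes,
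\begin{equation}
y_k=a_k+\xi_k,\quad|a_k|\le\frac\theta{\sqrt n},\quad\theta:=A\sqrt{\frac{\tau}{N_0}},
\end{equation}
where the $\xi_k$ are independent standard normal variables. The continuous measurement is the limit $n\to\infty$ at fixed $\theta>0$. This is not a large-deviation limit, but it can be solved exactly.

Let $\mathcal F$ be the distribution function of a real-valued work $w$, let $\Phi$ be the standard normal distribution function, and put $\mathcal F_\theta:=\Phi(\Phi^{-1}(\mathcal F)+\theta)$. For every $n$, every engine satisfies
\begin{equation}
\int e^w\,d\mathcal F_\theta(w)\le1.
\label{gauss}
\end{equation}
Conversely, every compactly supported $\mathcal F$ that satisfies (\ref{gauss}) is the weak limit, as $n\to\infty$, of the work distributions of finite engines.

Unlike Eq.~(\ref{SU1}), inequality (\ref{gauss}) can be tested from the work statistics and $\theta$ alone. For $\theta\to0$ it reduces to the inequality form of the Jarzynski relation~\cite{Jar97}. Markov's inequality for $\mathcal F_\theta$ gives, for $W>0$,
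\begin{equation}
P[w\ge W]\le\Phi\bigl(\Phi^{-1}(e^{-W})+\theta\bigr).
\end{equation}

To prove (\ref{gauss}), let $i:=\sum_k(a_k\xi_k+a_k^2/2)$. This is the logarithm of the ratio of $G_{f_\omega}$ to the standard normal density, so that (\ref{engine}) gives $\langle e^{w-i}\rangle\le1$. Take new independent standard normal variables $\xi_k'$, and put
\begin{equation}
c_k:=\sqrt{\theta^2/n-a_k^2},\quad i':=\sum_k(c_k\xi_k'+c_k^2/2).
\end{equation}
Given $(\omega,Y)$, the average of $e^{-i'}$ is one. Given $\omega$ and the earlier noises, $a_k\xi_k+c_k\xi_k'$ is centered normal with variance $\theta^2/n$. Therefore $i+i'=\theta\zeta+\theta^2/2$ with $\zeta$ standard normal, and
\begin{equation}
\langle e^w\,e^{-\theta\zeta-\theta^2/2}\rangle\le1.
\end{equation}
By the rearrangement inequality, for given marginal distributions the left-hand side is smallest when $w=Q(\zeta)$, where $Q:=\mathcal F^{-1}\circ\Phi$ is nondecreasing. Its value is then $\langle e^{Q(\zeta-\theta)}\rangle$. Since $Q(\zeta-\theta)$ has the distribution function $\mathcal F_\theta$, we obtain (\ref{gauss}).

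For the converse, let $\omega$ consist of $n$ independent fair signs $\epsilon_k$, and put $a_k=\theta\epsilon_k/\sqrt n$ and $S=\sum_k\epsilon_ky_k/\sqrt n$. Then $S-\theta$ is standard normal, so that $w_0:=Q(S-\theta)$ has the distribution $\mathcal F$. Define
\begin{equation}
M[Y]:=2^{-n}\sum_\omega e^{w_0(\omega,Y)}.
\end{equation}
In probability, $\sum_ky_k^2/n\to1$ and $\sum_k|y_k|^3/n^{3/2}\to0$. By the Berry-Esseen theorem, the distribution function of $S$ for fixed $Y$ and fair signs then converges uniformly to $\Phi$, in probability. As $e^Q$ is bounded and monotone, $M[Y]$ converges in probability to $\langle e^{Q(\zeta-\theta)}\rangle\le1$. The work $w:=w_0-\max(0,\ln M[Y])$ satisfies (\ref{engine}), and its distribution converges to $\mathcal F$.

We note that the map $\mathcal F\mapsto\mathcal F_\theta$ is known in other contexts, as Wang's transform and in Gaussian differential privacy~\cite{Wang}.

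\section{Conclusions}

We have strengthened the generalized second law of Ref.~\cite{SU} from a bound on the mean to optimal bounds on the fluctuations.

In Sec.~V~A, the fluctuation theorem with feedback was extended to the family (\ref{ft1}) and (\ref{ft2}). For an apparatus satisfying (\ref{app1}) and (\ref{app2}), Sec.~V~B gave the second laws (\ref{second}), which are sharp for every number of measurements. In Sec.~V~C, we showed that the Hamilton-Jacobi equation (\ref{HJ}) gives the best performance of a single engine to exponential order. From it we derived in Sec.~V~D the attainable failure probabilities (\ref{profile}), the exponents (\ref{exp1}) and (\ref{exp2}), the completeness statement (\ref{complete}), and the concavity criterion for ideal engines. In Sec.~VI, we characterized the compactly supported work distributions for a continuous Gaussian measurement of finite duration.

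Our optimality statements fix the apparatus and leave the system free. The optimal engines may be large, and their cycles are closed quasi-statically. For one prescribed system, bounds that use its dynamics~\cite{HE,Ito,Ashida,Almanza,PS} can be tighter than those that use the apparatus alone. We have not determined the optimal fluctuations for a prescribed system, at finite power, or for an apparatus with infinite memory.

\appendix

\section{Convergence of the Recursions}

We prove Eq.~(\ref{conv}) by the monotone-scheme argument of Barles and Souganidis~\cite{BS}. The form of the recursions follows the representation of Hamiltonians by games~\cite{ES}.

Let $T$ be $T_+$ or $T_-$. It preserves order, and it commutes with translations and with the addition of constants. It therefore maps nondecreasing $L$-Lipschitz functions to functions of the same kind, and on these $|T\varphi-\varphi|\le5L\ell/B$. Define $u_B(j/B,z):=T^jg(z)$ for integers $j\ge0$, and interpolate linearly in time. These functions are uniformly Lipschitz, so that every subsequence has a further subsequence that converges locally uniformly. Its limit $\bar u$ is Lipschitz, is nondecreasing and $L$-Lipschitz in $z$, and equals $g$ at $t=0$.

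For a smooth function $\phi$, Taylor expansion gives, locally uniformly,
\begin{align}
B(T_+\phi-\phi)&\to\min_{0\le\rho\le L}[E(\rho)+2\ell|\partial_z\phi-\rho|],\\
B(T_-\phi-\phi)&\to\max_{0\le\rho\le L}[E(\rho)-2\ell|\partial_z\phi-\rho|].
\end{align}
By (\ref{Elip}), both limits equal $E(\partial_z\phi)$ wherever $0\le\partial_z\phi\le L$.

Suppose that $\bar u-\phi$ has a strict local maximum at $(t_0,z_0)$ with $t_0>0$. Then $0\le\partial_z\phi\le L$ at this point. Along the subsequence, there are points $(t_B,z_B)\to(t_0,z_0)$ that maximize $u_B-\phi$ over the points of a fixed neighborhood whose times are multiples of $1/B$. With $c_B$ the maximum value, we have
\begin{equation}
u_B(t_B-1/B,\cdot)\le\phi(t_B-1/B,\cdot)+c_B
\end{equation}
near $z_B$. Applying $T$ at $z_B$, we find
\begin{equation}
\phi(t_B,z_B)\le[T\phi(t_B-1/B,\cdot)](z_B).
\end{equation}
We subtract $\phi(t_B-1/B,z_B)$, multiply by $B$, and let $B\to\infty$. This gives $\partial_t\phi\le E(\partial_z\phi)$ at $(t_0,z_0)$. At a strict local minimum, the same argument gives the reverse inequality. These two properties define a viscosity solution of Eq.~(\ref{HJ}). By uniqueness~\cite{CL}, all the limits $\bar u$ coincide, for both $T_+$ and $T_-$. This proves Eq.~(\ref{conv}).

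\section{The Bold Component}

We construct engines that satisfy (\ref{bold}). Let $\Pi_m(W)$ be the supremum of $P[w\ge W]$ over finite engines of length $m$. It is nonincreasing in $W$, nondecreasing in $m$, and equal to one for $W\le0$. For $c\ge0$, we may multiply $e^w$ by an independent factor that equals $e^c$ with probability $e^{-c}$ and is zero otherwise. This operation and series connection give
\begin{gather}
\Pi_m(W+c)\ge e^{-c}\,\Pi_m(W),
\label{B1}\\
\Pi_{m+m'+r}(W+W')\ge\Pi_m(W)\,\Pi_{m'}(W').
\label{B2}
\end{gather}
Consequently,
\begin{equation}
\bar J(R):=\limsup_{m\to\infty}-\frac1m\ln\Pi_m(mR)
\end{equation}
vanishes for $R\le0$ and is nondecreasing, $1$-Lipschitz, and convex. By Legendre duality,
\begin{equation}
\bar J(R)=\max_{0\le s\le1}[sR-\bar J^*(s)],
\end{equation}
where $\bar J^*(s):=\sup_R[sR-\bar J(R)]$. For $s\ge0$ this supremum may be restricted to $R\ge0$, so that $\bar J^*$ is nondecreasing there.

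Fix $0<s<1$ and $m$. Choose an engine of the form (\ref{bet}) whose cumulant generating function $\psi(s'):=\ln\langle e^{s'w}\rangle$ satisfies $\psi(s)\ge smC(s)-1$. Its work is finite almost surely and bounded above, so that $\psi$ is differentiable at $s$. By Cram\'er's theorem for half-lines~\cite{DZ}, $N$ copies in series yield at least $N\psi'(s)$ with probability at least
\begin{equation}
\exp\{-N[s\psi'(s)-\psi(s)]-o(N)\}.
\end{equation}
Lengths that are not multiples of $m+r$ are covered by ignored measurements and (\ref{B1}). At $R=\psi'(s)/(m+r)$, we therefore have $\bar J(R)\le sR-\psi(s)/(m+r)$, that is,
\begin{equation}
\bar J^*(s)\ge\frac{smC(s)-1}{m+r}.
\end{equation}
Letting $m\to\infty$, we obtain $\bar J^*(s)\ge sC(s)$. This is trivial at $s=0$, and it extends to $s=1$ by the monotonicity of $\bar J^*$ and the continuity of $C$. Hence $\bar J\le J$.

Finally, choose $W$ uniformly from $\{1,\dots,m^2\}$, run a finite engine that reaches $W$ with probability at least $\Pi_m(W)/2$, and hedge. The resulting work is at least $-\ln2$, and for large $m$,
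\begin{equation}
P[w\ge mR_m]\ge\frac{\Pi_m(\lceil mR_m+\ln2\rceil)}{2m^2}.
\end{equation}
Together with (\ref{B1}) and $\bar J\le J$, this proves (\ref{bold}).

\end{document}
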